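# A Computational Barrier to Unified Kernel Learning Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the squared loss, the best target risk under a given covariate shift is known, and a linear estimator attains it. We ask whether this theory extends to general convex losses, and show that it does not. For kernels with Gaussian features, any fixed number of source domains and an arbitrary target, we determine the best risk attainable in polynomial time for quantile regression, up to a factor $n^{\epsilon}$. This risk is an operator norm, whereas the least-squares risk is a trace. A short sequence of convex programs attains it for a general family of losses, without seeing the target. The lower bound assumes the hardness of learning with errors. For one source domain, we also bound the unrestricted minimax risk. These bounds match up to logarithms for the usual finite-rank and exponentially decaying spectra, and for eigenvalues $j^{-2r}$ with $r\ge3/4$. The minimax risk can be polynomially smaller than the polynomial-time risk. Covariate shift therefore creates a statistical–computational gap in a convex, well-specified problem that has none without the shift.

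## 1 Introduction

Under covariate shift, a predictor is trained on one input distribution and used on another, while the conditional law of the response stays fixed. Ma et al. (2023) obtained optimal rates for kernel ridge regression under bounds on the importance ratio. Feng et al. (2023) extended such guarantees to convex Lipschitz losses, with the aim of a single theory for mean regression, quantile regression and classification.

These results describe the worst shift in a class. For a particular source and target, much smaller errors may be possible, and for the squared loss the optimum is known (Pathak et al., 2024). We study the same question for general losses.

An example shows what changes. Take $p=\sqrt n$ standard Gaussian covariates, and let the target vary in only $\sqrt p$ of them. Least squares has target risk $n^{-3/4}$. For median regression with a noise density bounded above and below, the minimax risk is also $n^{-3/4}$, up to logarithms. Yet, under a standard lattice assumption, no polynomial-time algorithm achieves $n^{-1/2-\epsilon}$, even if it knows both input distributions.

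**Our contributions.** We identify the optimal polynomial-time risk for every collection of Gaussian source domains and every target (Theorems 1 and 2). An efficient learner can locate the true function within an explicit ellipsoid, but cannot prevent its error from pointing in the direction that is worst for the target. We then show that an unrestricted learner can do much better (Theorems 3 and 4). Its risk involves the minimax *testing* radius of the source problem, in place of the estimation radius.

**Related work.** Three lines of research are closest to this paper.

**Covariate shift adaptation.** Wang (2023) and Weill and Wang (2026) adapt to unknown shifts in kernel ridge regression and smooth kernel generalized linear models. Ge et al. (2024) prove that maximum likelihood is optimal for each target in smooth parametric models, once the sample is large enough. These results need more smoothness than the curvature bounds of Feng et al. (2023). Our function $\omega$ is a modulus of transfer in the sense of Hanneke and Kpotufe (2024).

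**Hardness of regression.** Computational barriers have been studied for contaminated responses (Diakonikolas et al., 2025, 2026) and heteroskedastic noise (Compton and Schramm, 2026). In our model, a convex program estimates the parameter at the optimal rate in the source norm, and the barrier comes from the shift. Lattice hardness was brought to Gaussian data by Bruna et al. (2021) and Gupte et al. (2022), and applied to agnostic learning by Diakonikolas et al. (2023). We use the lifting step of Gupte et al. (2022), and a Gaussian decomposition similar to that of Brakerski and Döttling (2020).

**Nonsmooth functionals.** Lipschitz functionals of a high-dimensional mean can be almost as hard to estimate as the mean itself (Lepski et al., 1999). We show that the functionals arising here are easier. The proof uses the principle that conditioning reduces posterior correlations (Raghavendra and Tan, 2012; Eldan, 2020). The exponent $3/2$ in our rates is familiar from squared Bahadur remainders (He and Shao, 2000).

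**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and set $\|v\|_M^2=v^\top Mv$ and $\ell=\log n$. The constants $c,C>0$ depend only on $c_0,c_1,J$, defined below. The sample size $n$ is sufficiently large throughout.

## 2 Problem formulation

### 2.1 Learning with a general loss

We identify an input with its feature vector $x\in\mathbb R^p$. Thus $K(x,x')=x^\top x'$, and the function $x\mapsto x^\top\theta$ has RKHS norm $|\theta|$. The dimension $p$ is arbitrary. The true function is $f^*(x)=x^\top\theta^*$ with $|\theta^*|\le1$.

The loss $L(y,\cdot)$ is convex and 1-Lipschitz, with right derivative $s(y,\cdot)$. Put $\Psi(x,t)=E[s(y,t)\mid x]$.

### 2.2 Source and target distributions

The source consists of $J$ domains that share one conditional law of $y$ given $x$. Domain $a$ supplies $n_a\ge1$ independent observations with feature covariance $\Sigma_a$. Write $n=\sum_an_a$ and $H_a=n_a\Sigma_a$.

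The target is any distribution with a finite second-moment matrix $S$. We write $\langle u,v\rangle_T=u^\top Sv$, so the target $\mathcal L^2$-error is $\|\hat\theta-\theta^*\|_T^2$.

### 2.3 A sequential kernel estimator

Start with $M_0=I$. For $a=1,\dots,J$, let $H$ be the sum of $H_b$ over the domains not yet used. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M_{a-1}^{-1}H$, with $\lambda_{p+1}=0$. Let $u_j$ be corresponding $M_{a-1}$-orthonormal eigenvectors. Define
$$D_a=\min\{j\ge1:\lambda_{j+1}\le j\},\qquad V_a=\operatorname{span}(u_1,\dots,u_{D_a}).$$
If $D_a\ge2$, put $\Omega_a=\sum_{j\le D_a}u_ju_j^\top/\lambda_j$, and give the label $a$ to an unused domain that maximizes $\operatorname{tr}(H_b\Omega_a)$. If $D_a=1$, give it to any unused domain. Then set $M_a=M_{a-1}+H_a/D_a$.

The estimator visits the domains in this order. With $\hat\theta_0=0$, let
$$\hat\theta_a=\mathop{\rm argmin}_{\theta\in\hat\theta_{a-1}+V_a}\ \sum_{i\in\text{domain }a}L(y_i,x_i^\top\theta)+D_a\|\theta-\hat\theta_{a-1}\|_{M_{a-1}}^2. \tag{1}$$
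Each program is strongly convex. For $J=1$, this is the usual unweighted regularized estimator, restricted to the leading eigenfunctions.

## 3 Main results

**Assumption 1.** In domain $a$, $x\sim N(0,\Sigma_a)$, where $\Sigma_a\preceq I$ is known.

**Assumption 2.** For every $x$, the function $\Psi(x,\cdot)$ vanishes at $f^*(x)$, is $c_1$-Lipschitz, and has slope at least $c_0$ on $[f^*(x)-1,f^*(x)+1]$.

Assumption 1 is the Gaussian feature model for kernels. It replaces the boundedness conditions of Feng et al. (2023), and it allows arbitrary spectra and noncommuting covariances. Assumption 2 is a pointwise form of their two curvature conditions. For the check loss, it says that the conditional density is at most $c_1$, and at least $c_0$ near the quantile. It also covers the Huber loss when enough noise mass lies in the quadratic zone.

The excess target risk is at most $\frac{c_1}2\|\hat\theta-\theta^*\|_T^2$, so our upper bounds also hold in that metric. All suprema below are over $\theta^*$ and the conditional laws satisfying Assumption 2. In the lower bounds, *the check loss* means any fixed level $\tau\in(0,1)$, with $c_0\le\min(\tau,1-\tau)/8$ and $c_1\ge1$.

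### 3.1 The optimal rate in polynomial time

Define
$$\mathcal R_{\rm op}=\big\|M_J^{-1/2}SM_J^{-1/2}\big\|,\qquad M_J=I+\sum_{a=1}^J\frac{n_a}{D_a}\Sigma_a .$$

**Theorem 1.** *Under Assumptions 1–2, for every target,*
$$\sup E\|\hat\theta_J-\theta^*\|_T^2\le C\,\mathcal R_{\rm op}.$$

The converse uses learning with errors (LWE).

**Assumption 3.** Let $w$ be uniform on $\{\pm1\}^m$. Consider polynomially many pairs $(u,\ u^\top w+e \bmod 1)$, with independent $u\sim{\rm Unif}[0,1)^m$ and $e\sim N(0,1/m)$. Every family of polynomial-size circuits has advantage $o(1)$ in distinguishing these from independent uniform pairs.

This is binary-secret LWE on the torus. It follows from standard LWE (Micciancio, 2018; Gupte et al., 2022), and hence from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009).

Consider a sequence of instances $(\Sigma_a,n_a,S)$, indexed by $n$, with fixed $J$ and description length polynomial in $n$. An estimator is *efficient* if it is computed by randomized circuits of size polynomial in $n$. The circuits may depend arbitrarily on the instance. As usual, real numbers are handled to polynomially many bits.

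**Theorem 2.** *Under Assumptions 1–3, for the check loss, every such sequence of instances, every efficient estimator and every $\epsilon>0$,*
$$\sup E\|\hat\theta-\theta^*\|_T^2\ge n^{-\epsilon}\,\mathcal R_{\rm op}\qquad\text{for all large }n.$$

Thus $\mathcal R_{\rm op}$ is, up to $n^\epsilon$, the best guarantee that an efficient method can give for the whole loss family. Estimator (1) attains it for all targets at once. Exact importance ratios, unlimited unlabeled data and efficient debiasing cannot improve its exponent.

### 3.2 The minimax rate

Now let $J=1$, and let $\Sigma=\Sigma_1$ have eigenvalues $1\ge\mu_1\ge\dots\ge\mu_p>\mu_{p+1}=0$. Define
$$d=\min\{j\ge1:\mu_{j+1}\le j/n\},\qquad k=\min\{j\ge1:\mu_{j+1}\le\sqrt j/n\},$$
and assume $k\le n$. Here $d/n$ is the usual squared estimation radius, and $\sqrt k/n$ is the usual squared testing radius. Put
$$\omega(t)=\max\{\|\theta\|_T^2:|\theta|\le1,\ \|\theta\|_\Sigma^2\le t\}.$$
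Then $\omega(at)\le a\,\omega(t)$ for $a\ge1$, and $\mathcal R_{\rm op}\asymp\omega(d/n)$.

The least-squares benchmark, a population form of the functional of Pathak et al. (2024), is
$$\mathcal R_{\rm ls}=\sup_{\Omega\succ0,\ \operatorname{tr}\Omega\le1}\operatorname{tr}\big(S(\Omega^{-1}+n\Sigma)^{-1}\big)=\min_W\Big\{\|S^{1/2}(I-W)\|^2+\tfrac1n\operatorname{tr}(SW\Sigma^{-1}W^\top)\Big\}. \tag{2}$$
To see the equality, write the squared norm as $\sup_\Omega\operatorname{tr}(S(I-W)\Omega(I-W)^\top)$ and exchange the minimum and the supremum.

Let $\mathcal R^*=\inf_{\hat\theta}\sup E\|\hat\theta-\theta^*\|_T^2$, where the infimum is over all estimators.

**Theorem 3.** *Under Assumptions 1–2,*
$$\mathcal R^*\le C\Big\{\mathcal R_{\rm ls}+\ell^{5}\,\omega\Big(\frac{\sqrt k}n+\Big(\frac kn\Big)^{3/2}\Big)\Big\}.$$

**Theorem 4.** *Under Assumptions 1–2, for the check loss,*
$$\mathcal R^*\ge c\Big\{\mathcal R_{\rm ls}+\ell^{-8}\,\omega\Big(\frac{\sqrt k}n+\Big(\frac dn\Big)^{3/2}\Big)\Big\}.$$

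Both theorems are unconditional. They match up to logarithms, for every target, whenever $k\lesssim\sqrt n$ or $k\asymp d$.

## 4 Examples

Table 1 evaluates the bounds for two kernel classes.

- In the finite-rank case, $\Sigma=I_p$ with $p\le n$, and we normalize $\|S\|=1$. Then $d=k=p$.
- In the polynomial case, $p=n$, $\Sigma={\rm diag}(j^{-2r})$ with $r\ge3/4$, and $S={\rm diag}(j^{-2r-b})$ with $0\le b<1$. Then $d\asymp n^{1/(2r+1)}$ and $k\asymp n^{2/(4r+1)}$.

In both cases $\omega(t)=t$ for $t\le1$. To evaluate (2), take $W$ to be the projection on the first $d$ coordinates and let $\Omega\to W/d$.

**Table 1.** Target risks, up to logarithms in the minimax column and $n^\epsilon$ in the last column.

| Kernel class | Squared loss | Check loss, minimax | Check loss, efficient |
|---|---|---|---|
| Finite rank | $\frac{\operatorname{tr}S}n$ | $\frac{\operatorname{tr}S+\sqrt p}n+(\frac pn)^{3/2}$ | $\frac pn$ |
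| Polynomial decay | $n^{-\frac{2r+b}{2r+1}}$ | $n^{-\frac{2r+b}{2r+1}}+n^{-\frac{4r}{4r+1}}$ | $n^{-\frac{2r}{2r+1}}$ |

Without shift, the three columns agree. In the second row, every $b>0$ opens a polynomial gap. For exponentially decaying eigenvalues, $k=O(\ell)$, and the three risks agree up to logarithms.

The gap also occurs with a bounded importance ratio. Let $p=\lfloor\sqrt n\rfloor$. Take $n$ observations from $N(0,I_p)$ and $\lceil n/p\rceil$ from the target $N(0,e_1e_1^\top)$. The ratio of the target to the pooled source is at most $p+1$. Here $D_1=p$ and $D_2=1$, so $\mathcal R_{\rm op}\asymp n^{-1/2}$. Theorem 3, applied to the first domain alone, gives risk $O(\ell^5n^{-3/4})$.

## 5 Conclusion

For a given source and target, the least-squares theory of covariate shift does not extend to all convex losses with two-sided curvature. There is a statistical price, and often a larger computational one.

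Several limits remain. The proofs use Gaussian features, and the lower bounds concern the check loss with no smoothness assumption on the noise density. The estimator in Theorem 3 comes from a minimax argument and is not explicit. We have not determined the unrestricted minimax rate for several domains, or for eigenvalues $j^{-2r}$ with $r<3/4$.

## Appendix A. Technical proofs

For the lower bounds it suffices to treat $\tau=1/2$, with densities at most $1$ and at least $1/16$ near the median. Indeed, for $\tau<1/2$, keep $y$ with probability $2\tau$ and otherwise replace it by $|x|+{\rm Unif}[0,1]$. Since $|f^*(x)|\le|x|$, the median becomes the $\tau$-quantile, and Assumption 2 holds. The case $\tau>1/2$ is symmetric.

### A.1 Proof of Theorem 1

Condition on the first $a-1$ domains, and put $r=\|\hat\theta_{a-1}-\theta^*\|_{M_{a-1}}$. Let $\theta'$ be the $M_{a-1}$-projection of $\theta^*$ on $\hat\theta_{a-1}+V_a$. Its $M_{a-1}$-distances to $\theta^*$ and to $\hat\theta_{a-1}$ are at most $r$, and
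$$\|\theta'-\theta^*\|_{H_a}^2\le\lambda_{D_a+1}r^2\le D_ar^2.$$

By Assumptions 1–2, the excess risk of $\theta$ in domain $a$ lies between $cv^2/(1+v)$ and $c_1v^2/2$, where $v=\|\theta-\theta^*\|_{\Sigma_a}$. Let $\Phi$ be the expected objective in (1), after subtracting the losses at $\theta^*$ and dividing by $D_a$. Write $\alpha=\|\theta-\theta^*\|_{M_{a-1}}\ge v$ and $\beta^2=n_av^2/D_a$. Then
$$\Phi(\theta')\le Cr^2,\qquad \Phi(\theta)\ge\frac{c\beta^2}{1+\alpha}+\frac{\alpha^2}2-r^2 .$$
Suppose $\|\theta-\theta'\|_{M_a}=t\ge C(1+r)^2$. Then $\alpha^2+\beta^2\ge t^2/4$. Considering separately $\alpha\ge t^{2/3}$ and $\alpha<t^{2/3}$ gives $\Phi(\theta)-\Phi(\theta')\ge ct^{4/3}$.

Let $Z$ be the largest absolute deviation of $D_a^{-1}\sum_i\{L(y_i,x_i^\top\theta)-L(y_i,x_i^\top\theta')\}$ from its mean, over feasible $\theta$ with $\|\theta-\theta'\|_{M_a}\le t$. The vectors $\theta-\theta'$ lie in a space of dimension $D_a$ and have $H_a$-norm at most $t\sqrt{D_a}$. A Rademacher sum of the $x_i$ has law $N(0,H_a)$. Symmetrization and contraction therefore give $(EZ^q)^{1/q}\le Ct\sqrt q$ for $q\ge1$.

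By convexity, $\|\hat\theta_a-\theta'\|_{M_a}>t$ forces $Z\ge ct^{4/3}$. Hence
$$P\big(\|\hat\theta_a-\theta^*\|_{M_a}>2t\big)\le e^{-ct^{2/3}}\qquad\text{for }t\ge C(1+r)^2. \tag{3}$$
Initially $r\le1$. By induction, every moment of $\|\hat\theta_a-\theta^*\|_{M_a}$ is bounded. Since $S\preceq\mathcal R_{\rm op}M_J$, the theorem follows. ∎

### A.2 Proof of Theorem 2

The first lemma moves a median by means of a periodic ripple in the density. The phase of the ripple will be an LWE label.

**Lemma 1.** *Let $1/\Delta\ge4$ be an integer. Let $h$ be the 1-periodic function equal to $1/2$ on $[-1/4,1/4]$ and to $-1/2$ on the rest of the period. Given $(\tilde y,\beta)$, put $y'=\tilde y+{\rm Unif}[-\Delta/2,\Delta/2]$ and draw $y$ from the density*
$$\tfrac14\{1+h(y/\Delta-\beta)\}\,1\{|y-y'|\le2\}. \tag{4}$$
*Suppose that $|t-t_0|\le\Delta/16$, $\tilde y=t_0+\varepsilon$ and $\beta=(3t-2t_0)/\Delta+e \bmod 1$. Here $\varepsilon$ and $e$ are independent and centered, with $|\varepsilon|\le1/2$ and $|e|\le1/8$. Then $y$ has median $t$. Its density is at most $3/8$, and at least $1/8$ on $[t-1,t+1]$.*

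**Proof.** The density bounds hold because $|t-y'|\le1$. The primitive $\bar h(v)=\int_0^vh$ is periodic, has mean zero, and equals $v/2$ on $[-1/4,1/4]$. We have
$$P(y\le t\mid y',\beta)=\frac12+\frac{t-y'}4+\frac\Delta4\Big\{\bar h\Big(\frac t\Delta-\beta\Big)-\bar h\Big(\frac{y'-2}\Delta-\beta\Big)\Big\}.$$
The last $\bar h$ term averages to zero over the uniform part of $y'$. The first equals $-(t-t_0)/\Delta-e/2$. Taking expectations gives $1/2$. ∎

We also use a standard lifting fact (Gupte et al., 2022). Let $\Lambda\succeq cmI_m$. Given $u\in[0,1)^m$, draw $\zeta\in u+\mathbb Z^m$ with probability proportional to $e^{-\zeta^\top\Lambda^{-1}\zeta/2}$. This takes polynomial time, with error smaller than any inverse polynomial (Gentry et al., 2008). If $u$ is uniform, Poisson summation shows that $\zeta$ is within total variation $e^{-cm}$ of $N(0,\Lambda)$.

**Proof of Theorem 2.** Assume $\mathcal R_{\rm op}>0$. Put $m=\lfloor n^{\epsilon/(4J+5)}\rfloor$ and $t_a=m^{-2a}$. Choose $g$ with $\|g\|_{M_J}=t_{J+1}$ and $\|g\|_T^2=t_{J+1}^2\mathcal R_{\rm op}$.

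The sequence $D_a$ is nonincreasing, since $H$ decreases and $M_a$ increases. Let $A$ be the number of indices with $D_a>m^2$. For $a\le A$ we have $\lambda_{D_a}\ge D_a/2$, and the construction gives
$$\operatorname{tr}(M_{a-1}\Omega_a)\le2,\qquad \|\Omega_a^{1/2}H_b\Omega_a^{1/2}\|\le1\ \ (b\ge a),\qquad \operatorname{tr}(H_a\Omega_a)\ge D_a/J. \tag{5}$$
In particular, $D_a\le2Jn_a$. Choose $\Delta_a$ within a factor two of $m^{-1}t_a\sqrt{D_a/n_a}$, with $1/\Delta_a$ an integer.

Let $\Omega_a'$ be the covariance of $N(0,\Omega_a)$ conditioned on $\langle\cdot,g\rangle_T=0$. Then $\Omega_a'\preceq\Omega_a$, and the difference has rank at most one. We now convert $n$ LWE pairs with secret $w$ into a regression sample.

*Step 1: the parameter.* Draw a uniform sign $\iota$. For $b\le A$, draw $v_b\sim N(0,t_b^2\Omega_b')$ and a matrix $G_b$ with $m$ independent $N(0,t_b^2\Omega_b'/m)$ columns. Define
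$$\theta_b=v_b+G_bw,\qquad \theta^{(a)}=\sum_{b\le\min(a,A)}\theta_b,\qquad\theta^*=\theta^{(A)}+\iota g.$$
The reduction does not know these vectors. Since $|w|^2=m$, all the vectors $v_b$ and $G_bw$ are independent, and $G_bw$ has the same law as $v_b$. Also $\langle\theta^*,g\rangle_T=\iota\|g\|_T^2$.

By (5) and Markov's inequality, with probability $1-o(1)$,
$$\|\theta^*-\theta^{(a)}\|_{M_a}\le\sqrt m\,t_{a+1}\qquad(0\le a\le A).$$
Since $M_0=I$ and $H_a\preceq D_aM_a$, this implies
$$|\theta^*|\le1,\qquad\|\theta^*-\theta^{(a)}\|_{\Sigma_a}\le2\Delta_a/\sqrt m\quad(1\le a\le A). \tag{6}$$

*Step 2: covariates and phases.* For $a\le A$, write $3\theta^*-2\theta^{(a)}=\Gamma_aw+\kappa_a$, where $\Gamma_a=\sum_{b\le a}G_b+3\sum_{a<b\le A}G_b$. The reduction knows $\Gamma_a$ and $\kappa_a$.

By (5), $H_a^{1/2}\Omega_aH_a^{1/2}$ has rank at most $D_a$, norm at most $1$ and trace at least $D_a/J$. So at least $D_a/(2J)$ of its eigenvalues are at least $1/(2J)$. The columns of $\Sigma_a^{1/2}\Gamma_a$ are therefore i.i.d. Gaussian vectors whose covariance has at least $D_a/(2J)-1$ eigenvalues above $ct_a^2/(mn_a)$. As $D_a>m^2$, the smallest singular value bound for Gaussian matrices gives
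$$\Lambda_a:=\Gamma_a^\top\Sigma_a\Gamma_a/\Delta_a^2\succeq cmI$$
with probability $1-o(1)$.

For each observation of domain $a$, take a fresh LWE pair $(u,\beta_0)$ and lift $u$ to $\zeta$ with covariance $\Lambda_a$. Draw $x\sim N(0,\Sigma_a)$ conditionally on $\Gamma_a^\top x/\Delta_a=\zeta$. Set $\beta=\beta_0+x^\top\kappa_a/\Delta_a \bmod 1$. Since $w$ is integral,
$$\beta=x^\top(3\theta^*-2\theta^{(a)})/\Delta_a+e \mod 1. \tag{7}$$
For $a>A$, draw $x\sim N(0,\Sigma_a)$ directly. Up to total variation $o(1)$, the covariates satisfy Assumption 1 and are independent of $w$, the errors $e$, and all variables of Step 1.

*Step 3: linear responses without the secret.* For $b\le A$, let $X_b$ be the stacked design of domains $b,\dots,J$. The Gaussian operator norm bound and (5) give
$$E\|X_b\Omega_b'X_b^\top\|\le C\sum_{a\ge b}\big\{\|\Omega_b^{1/2}H_a\Omega_b^{1/2}\|+\operatorname{tr}(\Sigma_a\Omega_b)\big\}\le C.$$
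With probability $1-o(1)$, we can therefore draw $\xi_b\sim N(0,\,I/m-2t_b^2X_b\Omega_b'X_b^\top)$ and compute
$$2X_bv_b+\xi_b=X_b\theta_b+\{X_b(v_b-G_bw)+\xi_b\}.$$
The vector $v_b-G_bw$ is independent of $\theta_b$ and has covariance $2t_b^2\Omega_b'$. Thus the term in braces is $N(0,I/m)$, independently of the design, of $\iota$ and of $\theta_1,\dots,\theta_A$.

For each observation, sum its coordinates in these vectors and add one further $N(0,1/m)$ variable. In domain $a$ this yields $\tilde y=x^\top\theta^{(a)}+\varepsilon$. The errors $\varepsilon$ are independent centered Gaussians with variance $\{1+\min(a,A)\}/m$.

*Step 4: the output.* For $a\le A$, draw $y$ from (4) with $\Delta=\Delta_a$. For $a>A$, set $y=\tilde y+{\rm Unif}[-2,2]$. If a matrix condition in Step 2 or 3 fails, output a fixed sample.

Suppose the input consists of LWE pairs. Each of the following changes costs $o(1)$ in total variation.

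- For $a>A$, replace $\theta^{(a)}$ by $\theta^*$ in $\tilde y$. The Kullback–Leibler cost is at most $m\|g\|_{H_a}^2\le m^3t_{J+1}^2$.
- Condition the parameters on (6), and condition on $|\varepsilon|\le1/2$ and $|e|\le1/8$ for every observation.
- For $a\le A$, replace the conditional law by $N(x^\top\theta^*,1)$ wherever $|x^\top(\theta^*-\theta^{(a)})|>\Delta_a/16$. By (6), this set has probability at most $2e^{-cm}$.

By (7) and Lemma 1, the result is a mixture of independent samples. In each of them, domain $a$ has a conditional law $Q_a(\cdot\mid x)$ with median $x^\top\theta^*$ and the required density bounds.

*Step 5: a common conditional law.* For $J=1$, this step is skipped. For $J>1$, the laws $Q_a$ must be merged. Let $\pi_a(x)$ be the density of $P_a=N(0,\Sigma_a)$ with respect to $\sum_bP_b$, and put
$$Q(\cdot\mid x)=\sum_a\frac{n_a\pi_a(x)}{\sum_bn_b\pi_b(x)}\,Q_a(\cdot\mid x).$$
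This law has the same median and density bounds.

Run Steps 2–4 with $N_a\sim{\rm Poisson}(\ell n_a)$ observations in place of $n_a$, leaving all parameters unchanged. With probability $1-o(1)$ we have $N_a\le2\ell n_a$ for all $a$. The error bounds above then grow by a factor $O(\ell)$ and remain $o(1)$.

Pool these observations, and independently assign each to domain $a$ with probability $n_a\pi_a(x)/\sum_bn_b\pi_b(x)$. These probabilities are computable from the $\Sigma_b$: only domains whose covariance has the same range as the originating domain contribute, and their Gaussian densities on that range are explicit. By Poisson superposition and marking, the new domains are independent, and domain $a$ contains ${\rm Poisson}(\ell n_a)$ i.i.d. draws from $P_a\otimes Q$. With probability $1-o(1)$ there are at least $n_a$ of them, and we keep $n_a$ chosen at random. The output is now within $o(1)$ of a mixture of samples from the model.

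*Step 6: the test.* Run the estimator, and accept if $\langle\hat\theta,g\rangle_T$ has sign $\iota$. A failure implies $\|\hat\theta-\theta^*\|_T\ge\|g\|_T$. If the maximal risk is at most $\|g\|_T^2/4$, the test accepts LWE pairs with probability at least $3/4-o(1)$.

For uniform pairs, the phases $\beta$ are uniform and independent of everything else. The output sample is then independent of $\iota$, and the test accepts with probability at most $1/2$. The test has size polynomial in $m$. By Assumption 3, the maximal risk exceeds $m^{-4(J+1)}\mathcal R_{\rm op}/4\ge n^{-\epsilon}\mathcal R_{\rm op}$ for all large $n$. ∎

### A.3 Proof of Theorem 3

In this section and the next we whiten the features. Thus $x\sim N(0,I_p)$ and $\theta^*\in\Theta=\{\theta:\sum_j\theta_j^2/\mu_j\le1\}$. Let $z$ consist of the first $k$ coordinates of $x$. We often use the bound $|E[zY]|\le(EY^2)^{1/2}$ for scalar $Y$.

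Call $N:\mathbb R^k\to\mathbb R^k$ a *ridge map* if
$$N(v)=E[z\,\psi(z,z^\top v)],\qquad\psi(z,t)=\int_0^th(z,u)\,du,\qquad c_0\le h\le c_1 .$$
Then $N(v)-N(v')=A(v-v')$ for a symmetric $A$, depending on $v$ and $v'$, with $c_0I\preceq A\preceq c_1I$. Hence $v\mapsto v-N(v)/c_1$ is a $(1-c_0/c_1)$-contraction, and $N$ has a $1/c_0$-Lipschitz inverse.

With an independent $G\sim N(0,1)$, put
$$N_r(v)=E[z\,\psi(z,z^\top v+rG)],\qquad A_r(v)=E[zz^\top h(z,z^\top v+rG)].$$
Again $c_0I\preceq A_r\preceq c_1I$. The Lipschitz bound on $\psi$, and the total variation distance between $N(0,r^2)$ and $N(0,r'^2)$, give
$$|N_r(v)-N_{r'}(v)|+r\|A_r(v)-A_{r'}(v)\|\le C|r-r'|. \tag{8}$$

The key fact is that a ridge map is nearly affine along any well-spread random direction, however rough $h$ is.

**Lemma 2.** *Fix $v$. Let $\zeta$ be a random vector with $|\zeta|\le2/c_0$, and put $R(\zeta)=N(v+\zeta)-N_{|\zeta|}(v)-A_{|\zeta|}(v)\zeta$. Then*
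$$E|R(\zeta)|^2\le C\ell\,\|E\zeta\zeta^\top\|_F+Cn^{-2}.$$

**Proof.** Let $\varphi$ be the standard normal density, and put $\chi_b(u)=1\{u>b\}-P(G>b)-u\varphi(b)$. This function is orthogonal to $1$ and $u$ under $N(0,1)$, and $\|\chi_b\|_{L^4}\le Ce^{-b^2/8}$. With $r=|\zeta|$, the definitions give
$$R(\zeta)=\int E_z\big[z\,h(z,z^\top v+t)\,\chi_{t/r}(z^\top\zeta/r)\big]\,dt. \tag{9}$$

We claim that, for unit vectors $e,e'$ and any vectors $R,R'$,
$$\big|E_z[(z^\top R)(z^\top R')\chi_b(z^\top e)\chi_{b'}(z^\top e')]\big|\le C|R||R'|\,|e^\top e'|\exp\{-(b^2+b'^2)/8\}. \tag{10}$$
If $|e^\top e'|\ge1/2$, this is Hölder's inequality. Otherwise, expand $R$ and $R'$ along $e$, $e'$ and their orthogonal complement. The coefficients are at most $2|R|$ and $2|R'|$, respectively. With $u=z^\top e$ and $u'=z^\top e'$, it remains to bound the expectations of $\chi_b(u)\chi_{b'}(u')$ multiplied by $1$, $u^2$, $uu'$ or $u'^2$. Each has the form $E f_1(u)f_2(u')$ with at least one centered factor. Gebelein's inequality bounds it by $|e^\top e'|\,\|f_1\|_{L^2}\|f_2\|_{L^2}$, which proves (10).

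Now restrict $R$ to a shell $a<|\zeta|\le2a$, setting it to zero elsewhere. Put $Q=E|R|^2$. For an independent copy $\zeta'$, put $F=\|E\zeta\zeta^\top\|_F=\{E(\zeta^\top\zeta')^2\}^{1/2}$. The factor $h(z,z^\top v+t)$ in (9) does not depend on $\zeta$. So Cauchy–Schwarz and (10) give
$$
\begin{aligned}
Q&\le c_1\int\Big(E_z\big\{E_\zeta[(z^\top R)\,\chi_{t/r}(z^\top\zeta/r)]\big\}^2\Big)^{1/2}dt\\
&\le C\int a^{-1}e^{-t^2/(32a^2)}\big(E\,|R(\zeta)||R(\zeta')||\zeta^\top\zeta'|\big)^{1/2}dt\le C\sqrt{QF}.
\end{aligned}
$$
Thus $Q\le CF$. Sum over the $O(\ell)$ dyadic shells above $1/n$, and use $|R(\zeta)|\le C|\zeta|$ below that radius. ∎

**Lemma 3.** *Fix a ridge map $N$ and $\rho\le1$. Observe $n$ i.i.d. vectors $Y_i\in\mathbb R^k$ from an unknown law with mean $\nu$, $|\nu|\le\rho$, and covariance at most $I$. There is an estimated affine map $\Lambda(u)=b+Bu$, with $\|B\|\le1/c_0$ and $|b|\le2/c_0$, such that for every such law*
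$$E|\Lambda(\nu)-N^{-1}(\nu)|^2\le C\gamma^2,\qquad\gamma^2=\rho\,\ell^{3/2}/\sqrt n+\ell\sqrt k/n .$$

**Proof.** Add independent $N(0,I)$ noise to each $Y_i$. The laws then have densities, and their covariances are at most $2I$.

The pairs $(b,B)$ form a compact convex set, and the loss is convex. Fix a probability measure equivalent to Lebesgue measure on the sample space. In its $L^2$ space, the decision rules form a weakly compact convex set, on which each risk is convex and weakly lower semicontinuous. By Sion's minimax theorem, it suffices to bound the Bayes risk for each finitely supported prior on the laws. We may ignore the constraint on $b$, because $|N^{-1}(\nu)-B\nu|\le2/c_0$ and projecting $b$ can only reduce the loss.

Let $\bar\nu_j$ and $C_j$ be the posterior mean and covariance of $\nu$ after $j$ observations. The conditional covariance of $Y_{j+1}$ is at most $C_j+2I\preceq3I$. Comparing $\bar\nu_{j+1}$ with the predictor $\bar\nu_j+C_j(Y_{j+1}-\bar\nu_j)/3$ gives
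$$E\operatorname{tr}C_{j+1}\le E\operatorname{tr}C_j-\tfrac13E\|C_j\|_F^2.$$
Hence every block of $n'$ consecutive indices contains a deterministic $j$ with
$$E\|C_j\|_F^2\le3\rho^2/n'. \tag{11}$$

We use $\lceil(c_1/c_0)\ell\rceil$ rounds, each with three fresh blocks of size $n'\asymp n/\ell$. Start with $\Lambda=0$. In a round with current map $\Lambda=b+B\,\cdot$, take $j$ in the first block as in (11). Put
$$v=\Lambda(\bar\nu_j),\qquad\zeta=B(\nu-\bar\nu_j),\qquad r=|\zeta|.$$
Lemma 2, applied under the posterior at time $j$, gives $E|R(\zeta)|^2\le C\gamma^2$.

Let $\bar Y'$ and $\bar Y''$ be the means of the other two blocks. Define $\hat r^2$ as the positive part of $\langle B(\bar Y'-\bar\nu_j),B(\bar Y''-\bar\nu_j)\rangle$. Given the law and the earlier data, this inner product has mean $r^2$ and variance at most $C(r^2/n'+k/n'^2)$. We have
$$(\hat r-r)^2\le\min\{|\hat r^2-r^2|,\ (\hat r^2-r^2)^2/r^2\}.$$
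Use the first bound when $r^2\le\sqrt k/n'$ and the second otherwise. This gives $E(\hat r-r)^2\le C\sqrt k/n'$.

Update the map to
$$\Lambda^+(u)=\Lambda(u)-c_1^{-1}\big\{N_{\hat r}(v)+A_{\hat r}(v)(\Lambda(u)-v)-u\big\}.$$
Its linear part is $(I-A_{\hat r}/c_1)B+I/c_1$, which has norm at most $1/c_0$. Since $\Lambda(\nu)=v+\zeta$, the two error bounds and (8) show that $\Lambda^+(\nu)$ is within $C\gamma$, in $L^2$, of
$$\Lambda(\nu)-c_1^{-1}\{N(\Lambda(\nu))-\nu\}.$$
This is one step of a contraction with fixed point $N^{-1}(\nu)$. Each round therefore multiplies the $L^2$ error by at most $1-c_0/c_1$ and adds at most $C\gamma$. The final error is at most $C(\gamma+1/n)$. ∎

**Proof of Theorem 3.** Put $\rho^2=Ck\ell^3/n$ and $\eta^2=\ell^5\{\sqrt k/n+(k/n)^{3/2}\}$. If $\rho$ exceeds a small constant, the zero estimator suffices. Otherwise split the sample into four equal parts.

*Step 1: a pilot.* Apply (1) to the first part, and project the result on the Euclidean unit ball. This gives $\theta^0\in\mathbb R^k$. By (3), $|\theta^0-\theta^*|\le\rho$ with probability at least $1-1/n$. Condition on such a pilot.

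Let $F(v)=E[z\,s(y,z^\top(\theta^0+v))]$ and $\nu=-F(0)$. Let $v^*$ consist of the first $k$ coordinates of $\theta^*-\theta^0$. Assumption 2 gives
$$|\nu|\le c_1\rho,\qquad|F(v^*)|\le c_1\sqrt{\mu_{k+1}}.$$

*Step 2: learning the score map.* Continue $\Psi(x,\cdot)$ with slope $c_0$ outside $[f^*(x)-1,f^*(x)+1]$. This changes its value at $t$ by at most $c_1(t-f^*(x))^2$. Averaging the modified slope given $z$ produces a ridge map $N^*$ with
$$|N^*(v)-F(v)+F(0)|\le C\rho^2\qquad(|v|\le\rho).$$

Fix $|v|\le\rho$ and a unit vector $u$. The score increment $\delta=s(y,z^\top(\theta^0+v))-s(y,z^\top\theta^0)$ satisfies $|\delta|\le2$. By monotonicity of $s$, it also satisfies $E[|\delta|\mid x]\le c_1|z^\top v|$. Hence $E|(u^\top z)\delta|^q\le C^qq!\,\rho$ for $q\ge2$.

Let $\hat F$ be the empirical version of $F$ on the second part. Apply Bernstein's inequality over a $\rho^2$-net $\mathcal N$ of the ball $|v|\le\rho$ and a $1/2$-net of the sphere. With probability at least $1-1/n$,
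$$\max_{v\in\mathcal N}|\hat F(v)-\hat F(0)-F(v)+F(0)|\le C\big(\sqrt{\rho k\ell/n}+k\ell/n\big)\le C\rho^{3/2}.$$
Take a finite family of ridge maps that approximates every ridge map within $\rho^2$ on $\mathcal N$. Choose from it the map $N$ closest to $\hat F-\hat F(0)$ on $\mathcal N$. Ridge maps are $c_1$-Lipschitz, so $|N-N^*|\le C\rho^{3/2}$ on the whole ball. It follows that
$$|N^{-1}(\nu)-v^*|\le C\big(\rho^{3/2}+\sqrt{\mu_{k+1}}\big)\le C\eta.$$

*Step 3: inversion.* The vectors $Y=-z\,s(y,z^\top\theta^0)$ have mean $\nu$ and second-moment matrix at most $I$. Apply Lemma 3, with radius $c_1\rho$, to the third part. Let $\bar Y$ be the mean over the fourth part, and set $\tilde\theta=\theta^0+\Lambda(\bar Y)$. Then $\tilde\theta-\theta^*=e_1+e_2$, where $e_2=B(\bar Y-\nu)$ and
$$E|e_1|^2\le C\eta^2,\qquad Ee_2e_2^\top\preceq CI/n.$$
The failure events of Steps 1–2 contribute $O(1/n)$, because $e_1$ is always bounded.

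*Step 4: shrinkage.* Let $W$ be the minimizer in (2), written in whitened coordinates. Let $\Pi$ project on the coordinates with $\mu_j\ge\eta^2$, and set $\hat\theta=W\Pi\tilde\theta$. Then
$$\hat\theta-\theta^*=W\Pi e_2-(I-W)\Pi\theta^*-(I-\Pi)\theta^*+W\Pi e_1.$$
By (2), the first two terms have mean squared target norm at most $C\mathcal R_{\rm ls}$. The third has squared target norm at most $\omega(\eta^2)$.

For the fourth, the vector $u=\eta\Pi e_1/|e_1|$ lies in $\Theta$ and has $|u|\le\eta$. Therefore
$$\|Wu\|_T\le\|u\|_T+\|(I-W)u\|_T\le\sqrt{\omega(\eta^2)}+\sqrt{\mathcal R_{\rm ls}}.$$
The total risk is at most $C\{\mathcal R_{\rm ls}+\omega(\eta^2)\}$. ∎

### A.4 Proof of Theorem 4

*The least-squares term.* For this paragraph, use the original coordinates and $N(0,1)$ noise. Given $\Omega=\sum_jw_jo_jo_j^\top$ in (2), with orthonormal $o_j$, take the prior $\theta^*=\sum_j\sqrt{w_j}\xi_jo_j$. The $\xi_j$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. This prior is supported on the unit ball and has Fisher information $\pi^2\Omega^{-1}$. The matrix van Trees inequality bounds the error matrix below by $(n\Sigma+\pi^2\Omega^{-1})^{-1}$. Hence $\mathcal R^*\ge\mathcal R_{\rm ls}/\pi^2$.

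Letting $\Omega$ tend to rank one in (2) gives $\mathcal R_{\rm ls}\ge\omega(1/n)/2$. We may therefore assume $k\ge\ell^2$ in the first construction below, and $d\ge\ell^2$ in the second.

*Common setup.* Given $\delta$, choose $g\in\Theta/2$ with $|g|\le\delta$ and $\|g\|_T^2=\omega(\delta^2)/4$. For $j\in\{k,d\}$, take a $(j-1)$-dimensional subspace $U$ of the first $j$ coordinates on which $\langle\cdot,g\rangle_T=0$. Let $\xi\sim N(0,\rho^2I_U/j)$ and $t=x^\top(\xi+g)$. Write $[\cdot]_a$ for clipping to $[-a,a]$.

In both constructions $\rho^2=o(\mu_j)$, so $|\xi|\le2\rho$ implies $\xi\in\Theta/2$. The densities will have the required median and bounds outside a set of $(x,\xi)$ of probability $O(e^{-c\ell^2})$. Condition on $|\xi|\le2\rho$, and use a unit-variance Gaussian response with the correct median at the exceptional $x$. This puts the laws in the model at total variation cost $o(1)$.

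The two hypotheses have $\langle\theta^*,g\rangle_T$ equal to $0$ and $\|g\|_T^2$. If their sample laws are at distance $o(1)$, Le Cam's argument gives $\mathcal R^*\ge c\,\omega(\delta^2)$.

*The term $\sqrt k/n$.* Take $j=k$, $\rho^2=\sqrt k/(n\ell)$ and $\delta=\rho/\ell$. Put $\bar t=[t]_{1/8}$ and
$$a(x)=-\frac{E_\xi\bar t}{E_\xi|\bar t|},\qquad q_\xi(x)=\frac{\bar t+a(x)|\bar t|}4 .$$
We have $|E_\xi\bar t|\le|x^\top g|$. Also $E_\xi|\bar t|\ge c\rho$ whenever the projection of $x$ on $U$ has length at least $\sqrt k/2$. Thus $|a(x)|\le1/2$ outside an exceptional set, on which we reset $a=q_\xi=0$. For every $x$, $E_\xi q_\xi(x)=0$.

Under the null, $\theta^*=0$. The density is $\{1+a(x)\operatorname{sign}y\}/4$ for $|y|\le1$, and $\{1-a(x)\operatorname{sign}y\}/4$ for $1<|y|\le2$. Under the alternative, add $q_\xi(x)\operatorname{sign}y$ on $1<|y|\le2$. Off the exceptional set, the median becomes $t$. The density stays above $1/16$ on $[-2,2]$.

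Let $1+F_\xi$ be the likelihood ratio of one observation. As a map into $L^2$ of the null law, $\xi\mapsto F_\xi$ is centered and 2-Lipschitz. Thus $\|F_\xi\|^2\le4(|\xi|^2+\rho^2)$. Gaussian concentration in an independent copy $\xi'$ gives
$$1+\chi^2\le Ee^{n\langle F_\xi,F_{\xi'}\rangle}\le E\exp\Big\{\frac{8n^2\rho^2}k(|\xi|^2+\rho^2)\Big\}=1+o(1),$$
because $n^2\rho^4/k=\ell^{-2}$. Hence $\mathcal R^*\ge c\,\ell^{-3}\omega(\sqrt k/n)$.

*The term $(d/n)^{3/2}$.* Take $j=d$, $\rho^2=d/(n\ell^3)$, $\delta^2=\rho^3/\ell^3$ and $\Delta=\rho/\ell$. Then $\delta\le\Delta/\ell$. Condition $\xi$ on $|\xi|\le2\rho$. Let $\Upsilon$ be the trapezoid equal to $1$ on $[-\rho\ell,\rho\ell]$ and to $0$ outside $[-2\rho\ell,2\rho\ell]$. On $[-2,2]$, use the density
$$\tfrac14\Big\{1+[x^\top\xi]_{1/8}\operatorname{sign}(y)1\{|y|>1\}+h_\xi(x,y)\Big\},\qquad h_\xi=-[x^\top g]_{\Delta/4}\,\partial_y\Big\{\Upsilon(y)\cos\frac{y-t}\Delta\Big\}.$$
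Here $|h_\xi|\le1/2$. The median is $t$ when $|t|\le\rho\ell$ and no clipping occurs. The null omits $h_\xi$ and has $\theta^*=\xi$.

Call an observation *outer* if $|y|>1$, and *inner* otherwise. Each type has probability $1/2$ for every $x$ and $\xi$. The outer data have the same law under both hypotheses. Their likelihood ratio against $\xi=0$ has second moment at most $e^{Cn\rho^2}\le e^d$. For a small constant $c_2$, every ball of radius $c_2\rho$ has prior mass at most $e^{-5d}$. By Cauchy–Schwarz, any randomized guess based on the outer data is within $c_2\rho$ of $\xi$ with probability at most $e^{-2d}$.

Let $\xi'$ be an independent posterior draw given the outer data. Apply the last bound to the guesses $\xi'$ and $-\xi'-2g$. With probability at least $1-2e^{-2d}$,
$$|\xi-\xi'|\ge c_2\rho\quad\text{and}\quad|\xi+\xi'+2g|\ge c_2\rho. \tag{12}$$

Put $\kappa=E[h_\xi h_{\xi'}]$, where $x$ is Gaussian and $y$ is uniform on $[-1,1]$. Always,
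$$n|\kappa|\le Cn\delta^2\rho\ell/\Delta^2=Cn\rho^2\le d.$$
After integrating over $y$, the integrand of $\kappa$ is $[x^\top g]_{\Delta/4}^2$ times a linear combination of $e^{\pm i(t-t')/\Delta}$ and $e^{\pm i(t+t')/\Delta}$, where $t'=x^\top(\xi'+g)$. The coefficients do not depend on $x$ and are $O(\rho\ell/\Delta^2)$. Moreover,
$$\big|E(x^\top g)^2e^{ix^\top v/\Delta}\big|\le\delta^2(1+|v|^2/\Delta^2)\,e^{-|v|^2/(2\Delta^2)},$$
and removing the clipping costs at most $C\delta^2e^{-c\ell^2}$. So $|\kappa|\le Ce^{-c\ell^2}$ on the event (12).

The conditional $\chi^2$-divergence of the inner data, given the outer data, therefore has expectation at most
$$\exp(Cne^{-c\ell^2})+2e^{-2d}e^{d}-1=o(1).$$
Hence $\mathcal R^*\ge c\,\ell^{-8}\omega((d/n)^{3/2})$. Combining the three bounds proves the theorem. ∎
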